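# Bandit Experimental Design for Threshold Rules: Regret, Inference and the Price of Robustness to an Unknown Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-armed bandit experiment can tolerate an adversarial baseline without changing the order of its regret or its estimation error. We determine when this remains true for a class of personalized experiments. There are two arms, Gaussian noise, and $d$ i.i.d. covariates with a smooth density bounded above and below. The treatment effect is time-invariant and crosses zero once, with slope bounded away from zero, along an unknown threshold surface. The effect and the surface have known smoothness $\gamma\ge1$. The baseline is a bounded, time-varying sequence of functions, fixed in advance, of unknown smoothness $\beta\in[0,\gamma]$.

For horizon $n$, we characterize within a factor $O(\log^3 n)$ all combinations of worst-case regret, threshold error and average treatment effect error that one design can attain simultaneously at all $\beta$. A two-parameter family of designs attains them all. In particular, a single design has minimax regret, up to logarithms, at every $\beta$ if and only if
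$$\gamma\le\tfrac12\big(d+\sqrt{3d^2-2d}\big).$$
Above this value, robustness has a polynomial price, whose exponent we identify. The critical value and the price are the same against adaptive adversaries.

*Key words:* adaptive experimental design, contextual bandits, adversarial baseline, Pareto optimality, regression discontinuity

## 1. Introduction

Adaptive experiments are asked to treat their participants well and to support reliable conclusions afterwards. Simchi-Levi and Wang (2025) quantified the conflict between these goals. With gaps of constant order, regret $R$ permits an error of order $R^{-1/2}$ for the average treatment effect (ATE), and no less. Their design keeps both guarantees when an adversary adds a common baseline to all arms. The experimenter therefore never has to decide whether to trust a model of the baseline.

Many experiments, however, aim to learn *who* should be treated. A drug may help only patients whose severity score exceeds a threshold, which itself depends on age and weight. A design with low regret soon treats nearly everyone above the threshold and nearly no one below it. If the baseline is smooth, comparing the two sides reveals the effect at the threshold, and little randomization is needed. If the baseline is rough, it can hide that effect entirely. Trusting the baseline now lowers regret, and misplaced trust damages both welfare and inference. This raises the question of this paper:

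*When the regularity of the baseline is unknown, which guarantees on regret and inference can one personalized experiment deliver at once?*

### 1.1. Formulation

In round $t\le n$, a subject arrives with covariates $X_t=(S_t,Z_t)\in[-1,1]\times[0,1]^{d-1}$, drawn independently from an unknown density $p$. We call $S_t$ the score. The experimenter sees $X_t$, chooses $A_t\in\{0,1\}$ and observes
$$Y_t=f_t(X_t)+A_t\tau(X_t)+\eta_t ,$$
where the $\eta_t$ are independent standard normal variables. Until Section 5, the measurable baselines $f_1,\dots,f_n$ are fixed before the experiment.

Fix $\gamma\ge1$ and $M\ge4$, and let $k=\lceil\gamma\rceil$. For $\beta\in[0,\gamma]$, let $H^\beta$ consist of the functions on $[-1,1]$ that are bounded by $M$ and, on every interval of length $x\le1$, lie within $Mx^\beta$ of a polynomial of degree at most $k$. This class contains the usual Hölder ball and shrinks as $\beta$ grows. The class $H^0$ imposes only boundedness.

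Let $\mathcal B$ be the set of functions $[0,1]^{d-1}\to[-\frac12,\frac12]$ in the Hölder ball of order $\gamma$ and radius $M$. It is convex and compact in $L^2$, whose norm we write $\|\cdot\|$. For $d=1$ its elements are numbers.

The class $\mathcal E_\beta$ contains the instances with the following properties.

- **(A1)** $1/M\le p\le M$, and $p(\cdot,z),\tau(\cdot,z)\in H^\gamma$ for every $z$.
- **(A2)** There is a threshold $b^*\in\mathcal B$ with $\tau(b^*(z),z)=0$ and $1/M\le\tau(s,z)/(s-b^*(z))\le M$ for $s\ne b^*(z)$.
- **(A3)** $f_t(\cdot,z)\in H^\beta$ for all $t$ and $z$.

The baseline may thus vary arbitrarily with $t$ and $z$, and in $\mathcal E_0$ also with $s$.

A *design* $\pi$ consists of a nonanticipating assignment policy and estimators $\hat b$ of $b^*$ and $\hat\Delta$ of the ATE $\Delta=\mathbb E\tau(X_1)$. It may use $n,d,\gamma,M$. Its criteria are
$$\mathcal R_\beta(\pi)=\sup_{\mathcal E_\beta}\mathbb E\sum_{t=1}^n\big(\tau(X_t)_+-A_t\tau(X_t)\big),$$
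$$e_\beta(\pi)=\sup_{\mathcal E_\beta}\mathbb E\|\hat b-b^*\|,\qquad e^{\rm ATE}_\beta(\pi)=\sup_{\mathcal E_\beta}\mathbb E|\hat\Delta-\Delta| .$$
All three are nonincreasing in $\beta$. Throughout, $L=\log n$ and $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $(d,\gamma,M)$.

### 1.2. Main Results

Let $q=(d-1)/\gamma$ and define
$$h_\beta=n^{-\frac1{\beta(2+q)+1}},\qquad \varepsilon_\beta=h_\beta^{\,\beta},\qquad \delta_\beta(R)=\min\Big\{n^{-\frac{2\beta}{\beta(4+q)+2}},\ (nR)^{-\frac1{4+q}}\Big\}.$$
Note that $n\varepsilon_\beta^{2+q}h_\beta=1$ and $\delta_\beta(R)\le\varepsilon_\beta$. The rate $\varepsilon_\beta$ governs *estimating* the threshold without randomization. The rate $\delta_\beta(R)$ governs *detecting* that a threshold is wrong, with a regret budget $R$.

For $R\in[1,n]$ and $\sigma\in[1,\gamma]$, put
$$\Xi_\beta(R,\sigma)=\varepsilon_{\beta\vee\sigma}\vee\delta_\beta(R),\qquad \Psi_\beta(R,\sigma)=R+n\,\Xi_\beta(R,\sigma)^2+nh_\sigma^2\,\mathbb I_{\beta<\sigma}.$$

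**The frontier.** Under (A1)–(A3), every design has parameters $(R,\sigma)$ such that its three criteria are at least of order $\Psi_\beta$, $\Xi_\beta$ and $R^{-1/2}$, simultaneously for all $\beta$ (Theorem 1). For every $(R,\sigma)$, a design that does not know $\beta$ attains these values up to logarithms (Theorem 2). The experimenter therefore has only two choices to make. The first is the budget $R$ spent on randomization when nothing looks wrong. The second is the smoothness $\sigma$ below which the design may stop relying on the baseline.

**The price of robustness.** A design with regret $R$ on $\mathcal E_\gamma$ has regret at least of order $n(nR)^{-2/(4+q)}$ on $\mathcal E_0$. This leads to the critical smoothness in the abstract, which is $1$ for $d=1$ and $1+\sqrt2$ for $d=2$ (Theorem 4). The table gives three cases, ignoring logarithms.

| $(d,\gamma)$ | Minimax regret on $\mathcal E_\gamma$ | Minimax regret on $\mathcal E_0$ | Best regret on $\mathcal E_0$ of a design minimax on $\mathcal E_\gamma$ |
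|---|---|---|---|
| $(1,2)$ | $n^{1/5}$ | $n^{1/3}$ | $n^{2/5}$ |
| $(2,2)$ | $n^{1/3}$ | $n^{3/7}$ | $n^{3/7}$ |
| $(2,4)$ | $n^{1/5}$ | $n^{5/13}$ | $n^{37/85}$ |

The exponent $1/(4+q)$ arises as follows. Subjects near the threshold are cheap to randomize, so regret $R$ buys $N\asymp\sqrt{nR}$ of them. They can estimate the threshold to accuracy $N^{-1/(2+q)}$, but can test a proposed threshold to the finer accuracy $N^{-2/(4+q)}$. Our design learns from the many nonrandomized subjects and uses the few randomized ones to audit what it has learned. The lower bound shows that adaptive placement of the audit cannot improve the frontier.

### 1.3. Related Work

**Regret and inference.** The Pareto formulation and the rate $R^{-1/2}$ are due to Simchi-Levi and Wang (2025). Duan et al. (2024) study high-dimensional linear rewards. Ma et al. (2026) give a geometric account of the trade-off for linear functionals of a stationary reward function. Sahu and Wells (2026) consider current effects under smooth drift. Our concern is the joint performance of one design over a continuum of baseline classes.

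**Unknown baselines.** Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove an arbitrary baseline by centering randomized actions, and obtain regret of order $\sqrt n$ for linear effects. We use the same centering. Kim (2026) and Zierahn et al. (2026) study best arm identification with such baselines.

**Smoothness and adaptation.** For $\beta=\gamma$, our minimax exponent $d/(2\gamma+d)$ is that of Hu et al. (2022) with margin exponent one; see also Perchet and Rigollet (2013). Rates for known $\beta$ serve here only as benchmarks. Gur et al. (2022) show that adapting to a common unknown smoothness of both arms is generally impossible, and restore adaptation under self-similarity. In our model the smoothness of the effect is known, and no self-similarity is assumed. Hadiji (2019) describes a frontier of adaptive rates for continuum-armed bandits without covariates.

**Techniques.** Comparison across a cutoff is the regression discontinuity design (Hahn et al. 2001). Randomization near it is the tie-breaker design (Owen and Varian 2020). Assumption (A2) follows the boundary fragment model of Korostelev and Tsybakov (1993). The gap between testing and estimation rates, and the use of random-sign mixtures, come from nonparametric testing (Ingster and Suslina 2003). Foster et al. (2019) exploited such a gap for model selection in linear contextual bandits. Switching after a failed test appears in Bubeck and Slivkins (2012), and comparing bandwidths in Lepski (1991).

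## 2. Lower Bounds

For a design $\pi$, let $R_\pi=n\wedge\mathcal R_\gamma(\pi)$. We identify three obstacles. The first is present even when the smoothness is known.

**Lemma 1.** *For $\beta\in[1,\gamma]$, $\mathcal R_\beta(\pi)\ge cn\varepsilon_\beta^2$. If in addition $\mathcal R_\beta(\pi)\le nh_\beta^2$ or $\beta=\gamma$, then $e_\beta(\pi)\ge c\varepsilon_\beta$.*

The second links different classes. Low regret on smooth baselines leaves some rough baselines undetectable.

**Lemma 2.** *For $\beta\in[0,\gamma]$, $e_\beta(\pi)\ge c\,\delta_\beta(R_\pi)$ and $\mathcal R_\beta(\pi)\ge cn\,\delta_\beta(R_\pi)^2$.*

The third is the trade-off of Simchi-Levi and Wang, carried over to this model.

**Lemma 3.** $e^{\rm ATE}_\gamma(\pi)\ge cR_\pi^{-1/2}$.

**Theorem 1.** *For every design $\pi$ there are $R\in[1,n]$ and $\sigma\in[1,\gamma]$ such that, for all $\beta\in[0,\gamma]$,*
$$\mathcal R_\beta(\pi)\ge c\,\Psi_\beta(R,\sigma),\qquad e_\beta(\pi)\ge c\,\Xi_\beta(R,\sigma),\qquad e_\beta^{\rm ATE}(\pi)\ge cR^{-1/2}.$$

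The hard instances have uniform covariates and a baseline that is constant in time. Knowing $p$, or knowing that the baseline is stationary, would therefore not help.

## 3. An Audited Threshold Design

### 3.1. Learning and Auditing a Threshold

Fix $b\in\mathcal B$ and a bandwidth $0<h\le\frac12$. A *sharp* round assigns $A_t=\mathbb I\{S_t\ge b(Z_t)\}$. An *$h$-randomized* round does the same, except that it tosses a fair coin when $|S_t-b(Z_t)|\le h$.

Let $K$ be a polynomial on $[0,1]$, extended by zero, with $\int_0^1K(x)x^jdx=\mathbb I_{j=0}$ for $0\le j\le2k$. In both kinds of round we record
$$U_t=\frac{(2A_t-1)Y_t}{h}\,K\Big(\frac{|S_t-b(Z_t)|}h\Big).$$
Define the bias level $B=h^\beta$ for sharp rounds and $B=h^\gamma$ for randomized rounds. The same sharp rounds can be reused at every bandwidth.

For $\varepsilon\in(0,1]$, divide $[0,1]^{d-1}$ into $\lceil\varepsilon^{-1/\gamma}\rceil^{d-1}$ equal cubes. Let $\Phi_\varepsilon$ be the vector of orthonormal Legendre polynomials of degree at most $k$ on these cubes. From $m\le n$ rounds of one kind, form the function
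$$\hat G(z)=\frac1m\sum_tU_t\,\Phi_\varepsilon(Z_t)^\top\Phi_\varepsilon(z).$$
We use two accuracies,
$$u(m,h)=1\wedge\Big(\frac L{mh}\Big)^{\frac1{2+q}},\qquad a(m,h)=1\wedge\Big(\frac L{mh}\Big)^{\frac2{4+q}}\le u(m,h).$$

The *step statistic* is $\hat G$ with $\varepsilon=u(m,h)$. The *audit statistic* is $T=\langle\hat G_1,\hat G_2\rangle$, where the factors come from two successive groups of $m$ rounds and use $\varepsilon=a(m,h)$. Both statistics are set to zero if $mh<L$. Let $\rho=1-M^{-4}$ and $D=\|b-b^*\|$.

**Lemma 4.** *Let $u=u(m,h)$, and let $b^+$ be the $L^2$ projection of $b-M^{-2}\hat G$ onto $\mathcal B$. On $\mathcal E_\beta$, with probability at least $1-Cn^{-5}$,*
$$\|\hat G\|\le C(D+u+B),\qquad D\le C(\|\hat G\|+u+B),\qquad\|b^+-b^*\|\le\rho D+C(u+B).$$

**Lemma 5.** *Let $a=a(m,h)$. On $\mathcal E_\beta$, with probability at least $1-Cn^{-5}$,*
$$T\le C(D+a+B)^2,\qquad D^2\le C(T_++a^2+B^2).$$

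### 3.2. The Algorithm and Its Guarantees

**Algorithm 1: `ATD`$(R,\sigma)$.** Set $w=h_\gamma\wedge\sqrt{R/n}$ and $m_i=\lceil\rho^{-i}\rceil$. Let $C_0$ be a sufficiently large constant depending on $(d,\gamma,M)$. Stop as soon as $n$ rounds have been played.

1. **Pilot.** Assign the first $\lceil R/4\rceil$ subjects by fair coins. Let $\hat\Delta$ be their average of $2(2A_t-1)Y_t$.
2. **Sharp levels.** Visit the bandwidths $h=2^jh_\sigma\le h_\gamma$, $j\ge0$, in decreasing order. At each level set $b_0=0$ and run blocks $i=0,1,\dots$ as follows, with $m=m_i$.
   - Play $2m$ sharp rounds and $2m$ $w$-randomized rounds at $b_i$.
   - Compute the step statistic $\hat G$ at bandwidth $h$ from the first $m$ sharp rounds.
   - Compute a sharp audit statistic at each $h'\in\{h,h/2,h/4,\dots\}$ with $mh'\ge L$, and a randomized audit statistic at $h'=w$.
   - Raise an *alarm* if $\|\hat G\|>C_0u(m,h)$, or if some audit has $T>C_0^2\big(u(m,h)+a(m,h')\big)^2$.
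   - After an alarm, go to the next level. Otherwise set $b_{i+1}=b_i^+$.
3. **Final level.** If every sharp level ends in an alarm, set $h=h_\sigma$ and $b_0=0$. Block $i$ plays $4m_i$ $h$-randomized rounds at $b_i$, computes the step statistic from the first $m_i$, and sets $b_{i+1}=b_i^+$.
4. **Output.** Let $\hat b$ be the threshold of a block with the largest $m_i$ among all blocks started.

**Theorem 2.** *For all $R\in[1,n]$, $\sigma\in[1,\gamma]$ and $\beta\in[0,\gamma]$, the design `ATD`$(R,\sigma)$ satisfies*
$$\mathcal R_\beta\le CL^3\,\Psi_\beta(R,\sigma),\qquad e_\beta\le CL^{3/2}\,\Xi_\beta(R,\sigma),\qquad e^{\rm ATE}_\beta\le CR^{-1/2}.$$

The design does not try to identify $\beta$. A rough baseline may go unnoticed, but only while the threshold in use remains accurate.

## 4. Pareto Optimality and the Price of Robustness

Theorems 1 and 2 immediately show that no design outside our family needs to be considered.

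**Theorem 3.** *For every design $\pi$ there is a pair $(R,\sigma)$ such that, at every $\beta\in[0,\gamma]$, each of the three criteria of `ATD`$(R,\sigma)$ is at most $C\log^3n$ times that of $\pi$.*

We now specialize to regret. Write
$$R^*_\beta=n\varepsilon_{\beta\vee1}^2=n^{\kappa_\beta/(2+\kappa_\beta)},\qquad\kappa_\beta=q+\frac1{\beta\vee1}.$$
Call a sequence of designs *rate-optimal* on $\mathcal E_\beta$ if $\mathcal R_\beta=\widetilde{\mathcal O}(R^*_\beta)$, where $\widetilde{\mathcal O}$ hides powers of $\log n$.

**Theorem 4.**

*(a) The minimax regret on $\mathcal E_\beta$ lies between $cR^*_\beta$ and $CL^3R^*_\beta$.*

*(b) Let $R^*_\gamma\le R\le R^*_0$. Every design with $\mathcal R_\gamma\le R$ has*
$$\mathcal R_0\ge c\max\big\{R_0^*,\ n(nR)^{-2/(4+q)}\big\}.$$
*The design `ATD`$(R,1)$ attains both values within a factor $CL^3$.*

*(c) Let $0\le\beta_0<\beta_1\le\gamma$. Some sequence of designs is rate-optimal on $\mathcal E_\beta$ for all $\beta\in[\beta_0,\beta_1]$ if and only if*
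$$\max\{\beta_0,\kappa_{\beta_1}\}\ge\frac2{2+q}.$$
*Otherwise no sequence is rate-optimal at both endpoints.*

*(d) Rate-optimality for all $\beta\in[0,\gamma]$ is possible if and only if $\gamma\le\frac12\big(d+\sqrt{3d^2-2d}\big)$.*

**Remark 1.** Part (c) gives two distinct reasons for robustness to be free. If $\beta_0\ge2/(2+q)$, sharp rounds alone expose every harmful baseline. If $\kappa_{\beta_1}\ge2/(2+q)$, the unavoidable regret $R^*_{\beta_1}$ already covers the budget $n^{1/(3+q)}$ needed for a randomized audit.

## 5. Extension to Adaptive Adversaries

Now let $f_t$ depend on everything observed before $X_t$ arrives, subject to (A3). Such an adversary can align the bias of later sharp rounds with earlier noise, so we change the sharp audits. At each audited bandwidth $h'$, compute the step statistic instead, and raise an alarm if its norm exceeds $C_0u(m,h')$. The randomized audit is unchanged.

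**Theorem 5.** *Against adaptive adversaries, the modified design satisfies Theorem 2 with $\delta_\beta(R)$ replaced by $\varepsilon_\beta\wedge(nR)^{-1/(4+q)}$. Parts (a), (b) and (d) of Theorem 4 remain true, with the modified design in part (b).*

## 6. Concluding Remarks

For threshold rules, a design's regret under a rough baseline depends on how well it can test its own threshold under a smooth one. The trade-off between regret and inference thus matters even to an experimenter who cares only about welfare.

Our results assume two arms, a single crossing and known $\gamma$. We have not optimized the logarithms or studied the cost of computing the projection onto $\mathcal B$. For adaptive adversaries, we do not determine the full frontier or the analogue of Theorem 4(c).

# Appendix

## A. Technical Details for Section 2

### A.1. The Hard Instances

Let $\nu_0\in\mathcal E_\gamma$ have uniform covariates, $\tau(s,z)=s$ and $f_t=0$. The regret of $\pi$ on $\nu_0$ is at most $R_\pi$.

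Fix $C^\infty$ functions $\psi,\Gamma:\mathbb R\to[0,1]$. The function $\psi$ equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The function $\Gamma$ vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Given $\beta\in[0,\gamma]$, $\varepsilon\in(0,1]$ and a small constant $c_0$, set
$$\theta=c_0\varepsilon,\qquad\ell=1/\lfloor\varepsilon^{-1/\gamma}\rfloor,\qquad h=\varepsilon^{1/\beta}\le\ell .$$
For $\beta=0$, set $h=0$ and read $\Gamma(s/h)$ as $\mathbb I_{s\ge0}$.

Divide $[0,1]^{d-1}$ into $J\asymp\varepsilon^{-q}$ cubes $Q_j$ of side $\ell$. Let $\chi_j$ be the product of rescaled copies of $\psi$ that is supported on $Q_j$ and equals one on the concentric cube $Q_j'$ of half the side. For $d=1$, take $J=1$ and $\chi_1=1$. For $\omega\in\{\pm1\}^J$, let $g_\omega=\theta\sum_j\omega_j\chi_j$. Define $\nu_\omega$ by uniform covariates and
$$\tau(s,z)=s-g_\omega(z)\psi(s/\ell),\qquad f_t(s,z)=g_\omega(z)\psi(s/\ell)\Gamma(s/h).$$

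We check that $\nu_\omega\in\mathcal E_\beta$ for small $c_0$, uniformly in $\beta$. Condition (A3) is immediate for $\beta=0$. For $\beta>0$, on an interval of length $x$, either zero or a Taylor polynomial approximates $f_t(\cdot,z)$ within
$$C\theta\min\{1,(x/h)^{k+1}\}\le C\theta(x/h)^\beta=Cc_0x^\beta.$$
The same argument with $(\ell,\gamma)$ gives (A1). Since $\theta\le c_0\ell^\gamma\le c_0\ell$, we have $g_\omega\in\mathcal B$ and $\partial_s\tau\in[\frac12,2]$, and the threshold is $g_\omega$. This gives (A2). Also $\|g_\omega\|=c_1\theta$ for a constant $c_1>0$.

If $Z_t\in Q_j$, the mean outcomes under $\nu_\omega$ and $\nu_0$ differ by $-\theta\omega_jx_t$, where
$$x_t=\chi_j(Z_t)\,\psi(S_t/\ell)\,\big(A_t-\Gamma(S_t/h)\big)\in[-1,1].$$
Let $V_j=\sum_{t:Z_t\in Q_j}x_t^2$. By construction,
$$x_t\ne0\ \Longrightarrow\ |S_t|\le\ell,\ \text{ and either }0\le S_t\le h\text{ or }A_t\ne\mathbb I_{S_t\ge0}.\tag{1}$$

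### A.2. Proof to Lemma 1

Take $\varepsilon=\varepsilon_\beta$, so that $h=h_\beta\ge\varepsilon$. Suppose first that $\mathcal R_\beta(\pi)\le nh^2$. Under $\nu_\omega$, a round with $|S_t|>2h$ and $A_t\ne\mathbb I_{S_t\ge0}$ costs at least $h$. By (1),
$$\sum_j\mathbb E_\omega V_j\le2nh+\mathcal R_\beta(\pi)/h\le3nh.$$
If $\beta=\gamma$, the same bound holds for any design, because the sum is at most $n\ell\le2nh$.

Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. The chain rule gives $\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})=2\theta^2\mathbb E_\omega V_j$. The average of this quantity over $j$ and $\omega$ is at most $6\theta^2nh/J\le Cc_0^2\le\frac12$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. Hence any guesses of the signs $\omega_j$ have average error probability at least $\frac14$.

Given $\hat b$, guess each sign by the nearer of $\pm\theta\chi_j$ in $L^2(Q_j)$. If a fraction $y$ of the guesses is wrong, then $\|\hat b-g_\omega\|\ge c_1\theta\sqrt y\ge c_1\theta y$. Thus $e_\beta(\pi)\ge c_1\theta/4$.

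Next, $X_t$ falls in $[-\theta/2,\theta/2]\times Q_j'$ with probability $2^{-d}\theta/J$, independently of the past. On this event $A_t$ is a guess of $\omega_j$, and a wrong guess costs at least $\theta/2$. Summing over $j$ and $t$ gives $\mathcal R_\beta(\pi)\ge cn\theta^2$. In the remaining case, $\mathcal R_\beta(\pi)>nh^2\ge n\varepsilon^2$. Q.E.D.

### A.3. Proof to Lemma 2

Write $R=R_\pi$. Lemma 1 gives $R\ge cn\varepsilon_\gamma^2$, and in particular $R\ge1$.

Suppose $q>4$. Since $n\varepsilon_\gamma\ge\varepsilon_\gamma^{-(1+q)}$, we have $\delta_\beta(R)\le C(n\varepsilon_\gamma)^{-2/(4+q)}\le C\varepsilon_\gamma$. Both claims then follow from Lemma 1 on $\mathcal E_\gamma$. From now on let $q\le4$, and take $\varepsilon=\delta_\beta(R)\ge n^{-1/2}$.

*Step 1: divergence from the mixture.* Let $\bar{\mathbb P}$ be the average of the laws $\mathbb P_\omega$, and let $W_j=\sum_{t:Z_t\in Q_j}x_t(Y_t-A_tS_t)$. For any adaptive policy,
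$$\frac{d\bar{\mathbb P}}{d\mathbb P_0}=\prod_j\cosh(\theta W_j)\,e^{-\theta^2V_j/2}.$$
Under $\mathbb P_0$, the partial sums $W_{j,t}$ form a martingale, and $\mathbb E_0W_j^2=\mathbb E_0V_j$. We apply $\log\cosh y\ge y^2/2-y^4/12$. The quadratic terms cancel, leaving
$$\mathrm{KL}(\mathbb P_0,\bar{\mathbb P})\le\frac{\theta^4}{12}\sum_j\mathbb E_0W_j^4 .$$

Given everything before $\eta_t$ is drawn, the conditional mean of $W_j^2$ is at least $W_{j,t-1}^2$. Therefore
$$\mathbb E_0W_j^4=\mathbb E_0\sum_{t:Z_t\in Q_j}\big(6W_{j,t-1}^2x_t^2+3x_t^4\big)\le6\,\mathbb E_0[W_j^2V_j]+3\,\mathbb E_0V_j^2 .$$
The Cauchy–Schwarz inequality now yields $\mathbb E_0W_j^4\le42\,\mathbb E_0V_j^2$, and so
$$\mathrm{KL}(\mathbb P_0,\bar{\mathbb P})\le4\theta^4\sum_j\mathbb E_0V_j^2.\tag{2}$$

*Step 2: regret controls the squared counts.* Among the rounds with $Z_t\in Q_j$, let $H_j$ count those with $0\le S_t\le h$, and let $N_j$ count those with $A_t\ne\mathbb I_{S_t\ge0}$. By (1), $V_j\le H_j+N_j$. The variable $H_j$ is binomial, so $\mathbb EH_j^2\le1+(nh/J)^2$.

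Let $y_1\le y_2\le\cdots$ be the values of $|S_t|$ in these rounds. A union bound gives
$$\mathbb P\Big(y_i\text{ exists and }y_i\le\frac{iJ}{8n}\Big)\le\binom ni\Big(\frac i{8n}\Big)^i\le(e/8)^i .$$
Let $I_j$ be the largest $i$ for which this event occurs, or zero if there is none. Then $\mathbb EI_j^2\le C$.

Whichever subjects the policy selects, its realized $\nu_0$-regret $r_j$ in $Q_j$ satisfies
$$r_j\ge\sum_{i\le N_j}y_i\ge\frac J{16n}(N_j^2-I_j^2).$$
Since $\sum_j\mathbb E_0r_j\le R$, we obtain $\sum_j\mathbb E_0N_j^2\le CJ+16nR/J$. Substituting in (2),
$$\mathrm{KL}(\mathbb P_0,\bar{\mathbb P})\le Cc_0^4\big(\varepsilon^{4-q}+\varepsilon^{4+q}n^2h^2+\varepsilon^{4+q}nR\big).$$
Each term in parentheses is at most one, by $q\le4$ and the definition of $\delta_\beta(R)$. For small $c_0$, Pinsker's inequality gives
$$\mathbb P_0(\mathcal A^c)+\bar{\mathbb P}(\mathcal A)\ge\tfrac12\quad\text{for every event }\mathcal A.\tag{3}$$

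*Step 3: error and regret.* Applying (3) to $\mathcal A=\{\|\hat b\|\le c_1\theta/2\}$ gives $e_\beta(\pi)\ge c_1\theta/8$.

For regret, consider the region $\bigcup_j\{z\in Q_j',\ \theta/4\le\omega_js\le3\theta/4\}$, which has probability $p_0=2^{-d-1}\theta$. There $\nu_0$ and $\nu_\omega$ have opposite optimal arms, each with gap at least $\theta/4$. As $np_0\ge c\sqrt n$, at least $np_0/2$ subjects fall in this region with probability at least $\frac34$. When they do, the realized regrets computed under $\nu_0$ and $\nu_\omega$ sum to at least $\theta np_0/8$.

Let $\mathcal A=\{\sum_jr_j\le\theta np_0/16\}$, an event that does not depend on $\omega$. Adding the expected regret under $\nu_0$ to the average expected regret under the $\nu_\omega$ gives
$$2\mathcal R_\beta(\pi)\ge\frac{\theta np_0}{16}\Big(\mathbb P_0(\mathcal A^c)+\bar{\mathbb P}(\mathcal A)-\frac14\Big)\ge cn\theta^2 .$$
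Q.E.D.

### A.4. Proof to Lemma 3

Change the effect in $\nu_0$ to $s-\theta\psi(4s+3)$, with $\theta=c_0R_\pi^{-1/2}$. The new instance lies in $\mathcal E_\gamma$, and its ATE differs by $c\theta$. Outcomes change only when $A_t=1$ and $S_t\le-\frac12$. Under $\nu_0$ there are at most $2R_\pi$ such rounds in expectation. The divergence is thus at most $c_0^2$, and the two-point argument used after (3) applies. Q.E.D.

### A.5. Proof to Theorem 1

Take $R=R_\pi$ and
$$\sigma=\sup\big(\{1\}\cup\{\alpha\in[1,\gamma]:\mathcal R_\alpha(\pi)>nh_\alpha^2\}\big).$$
Lemma 3 gives the ATE bound, and Lemma 2 gives the terms involving $\delta_\beta(R)$. By nesting and Lemma 1, $\mathcal R_\beta\ge R$ and $\mathcal R_\beta\ge cn\varepsilon_{\beta\vee1}^2\ge cn\varepsilon_{\beta\vee\sigma}^2$.

Let $\beta<\sigma$. If $\sigma=1$, then $\mathcal R_\beta\ge cn\varepsilon_1^2=cnh_1^2$. Otherwise there are $\alpha>\beta$ arbitrarily close to $\sigma$ with $\mathcal R_\beta\ge\mathcal R_\alpha>nh_\alpha^2$, so $\mathcal R_\beta\ge nh_\sigma^2$.

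Finally, Lemma 1 gives $e_\alpha\ge c\varepsilon_\alpha$ for every $\alpha\in(\sigma,\gamma]$ and for $\alpha=\gamma$. Nesting and the continuity of $\varepsilon_\alpha$ give $e_\beta\ge c\varepsilon_{\beta\vee\sigma}$. Q.E.D.

## B. Technical Details for Section 3

Lemmas 4 and 5 are trivial when $mh<L$, since then $u=a=1\ge D$. We therefore assume that $v=\sqrt{L/(mh)}\le1$. Probabilities are conditional on the history before the rounds in question.

### B.1. Proof to Lemma 4

*Bias.* Put $G(z)=(p\tau)(b(z),z)$. By (A1) and (A2), $G=\lambda\cdot(b-b^*)$ for a function $\lambda$ with values in $[M^{-2},M^2]$.

For bounded $F$, the conditional mean of $U_tF(Z_t)$ given the past is $\int G_tF\,dz$. In a sharp round, suppressing $z$,
$$G_t=\int_0^1K(x)\big[(p\tau)(b+hx)+(pf_t)(b+hx)-(pf_t)(b-hx)\big]dx .$$
In a randomized round,
$$G_t=\frac12\int_0^1K(x)\big[(p\tau)(b+hx)+(p\tau)(b-hx)\big]dx.\tag{4}$$
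On $[b-h,b+h]$, the products $p\tau$ and $pf_t$ are within $Ch^\gamma$ and $Ch^\beta$ of polynomials of degree at most $2k$. For such a polynomial $P$, $\int_0^1K(x)P(b\pm hx)dx=P(b)$. Hence $|G_t-G|\le CB$ in both cases.

*Noise.* For a scalar or vector function $F$ and $j\ge2$,
$$\mathbb E\big[|U_tF(Z_t)|^j\mid\text{past}\big]\le j!\,\frac{C\|F\|^2}h\Big(\frac{C\|F\|_\infty}h\Big)^{j-2}.$$
This holds because $U_t$ vanishes outside a band of width $2h$, the density is bounded, and $Y_t$ is conditionally Gaussian with bounded mean. By Theorem E.1, with probability at least $1-2n^{-7}$,
$$\Big|\frac1m\sum_t\Big(U_tF(Z_t)-\int G_tF\Big)\Big|\le C\big(\|F\|v+\|F\|_\infty v^2\big).\tag{5}$$

Let $J\le C\varepsilon^{-q}$ be the length of $\Phi_\varepsilon$, and let $\Pi$ be the projection onto its span. At any point only $O(1)$ basis functions are nonzero, and each is bounded by $C\sqrt J$. Write $\hat G=\mu+N$, where $\mu$ is the average of the $\Pi G_t$. The bias bound and (5) with $F=\Phi_\varepsilon$ give
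$$\|\mu-\Pi G\|\le CB,\qquad\|N\|\le C\sqrt J\,v.\tag{6}$$

*Geometry.* Taylor's theorem gives $\|(I-\Pi)(b-b^*)\|\le C\varepsilon$. Therefore
$$M^{-2}D^2\le\langle G,b-b^*\rangle\le D\|\Pi G\|+M^2D\cdot C\varepsilon,$$
and we obtain
$$\|\Pi G\|\le M^2D,\qquad D\le C(\|\Pi G\|+\varepsilon).\tag{7}$$

For $\varepsilon=u$ we have $v^2=u^{2+q}$, so (6) gives $\|\hat G-\Pi G\|\le C(u+B)$. With (7), this proves the first two claims. For the third, write
$$b-b^*-M^{-2}\Pi G=\Pi\big[(1-M^{-2}\lambda)(b-b^*)\big]+(I-\Pi)(b-b^*).$$
The norm of the right side is at most $\rho D+Cu$. Replacing $\Pi G$ by $\hat G$ adds at most $C(u+B)$. Projection onto $\mathcal B$ does not increase the distance to $b^*$. Q.E.D.

### B.2. Proof to Lemma 5

Now $\varepsilon=a$ and $v^2=a^{2+q/2}$. Thus $v\le a$, $\sqrt Jv^2\le Ca^2$ and $J\le Cn^2$. Write $\hat G_i=\mu_i+N_i$ as above.

The baselines are fixed in advance, so $\mu_1$ and $\mu_2$ are determined before the first group of rounds. We may therefore use them as $F$ in (5). Since $\|\mu_i\|_\infty\le C\sqrt J\|\mu_i\|$,
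$$|\langle\mu_i,N_{3-i}\rangle|\le C\|\mu_i\|(v+\sqrt Jv^2)\le Ca\|\mu_i\|.$$

Applying (5) to each basis function gives $\|N_1\|_\infty\le C(\sqrt Jv+Jv^2)$. Condition on the first group and apply (5) to the second with $F=N_1$. Together with (6), this gives
$$|\langle N_1,N_2\rangle|\le C\big(\sqrt Jv^2+\sqrt Jv^3+Jv^4\big)\le Ca^2.$$

We have used (5) at most $J+4$ times, so the failure probability is at most $Cn^{-5}$. Combining these bounds with $\|\mu_i-\Pi G\|\le CB$,
$$\big|T-\|\Pi G\|^2\big|\le C\|\Pi G\|(a+B)+C(a+B)^2\le\tfrac12\|\Pi G\|^2+C(a+B)^2 .$$
Both claims follow from (7). Q.E.D.

### B.3. Proof to Theorem 2

The pilot terms have conditional mean $\Delta$ and bounded variance, which proves the ATE bound.

There are $O(L)$ levels, $O(L)$ blocks per level and $O(L)$ statistics per block. Since $m_i\le3m_{i-1}$, every started block has $m_i\le n$. With probability at least $1-1/n$, Lemmas 4 and 5 hold for all computed statistics. The complement adds $O(1)$ to the regret and $1/n$ to the threshold error, so we work on this event. Write $D_i=\|b_i-b^*\|$, $u_i=u(m_i,h)$ and $\Xi=\Xi_\beta(R,\sigma)$.

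*Step 1: valid levels raise no alarm.* Call a level *valid* if it is final, or if it is sharp and $h\le h_\beta$. At every level $h\le h_\gamma$, so $u_i\ge\varepsilon_\gamma$. Hence every randomized statistic has $B\le h_\gamma^\gamma\le u_i$. At a valid sharp level, every sharp statistic also has $B\le h^\beta\le\varepsilon_\beta\le u_i$.

At a valid level, Lemma 4 therefore gives $D_{i+1}\le\rho D_i+Cu_i$, with $D_0\le1=u_0$. For $j\le i$,
$$u_j\le(m_i/m_j)^{1/2}u_i\le\sqrt2\,\rho^{-(i-j)/2}u_i.$$
Summing the geometric series yields
$$D_i\le Cu_i,\tag{8}$$
with $C$ independent of $C_0$. By the first claims of Lemmas 4 and 5, no alarm occurs once $C_0$ is large enough.

If $\beta\ge\sigma$, the algorithm thus never leaves the first level with $h\le h_\beta$, and never reaches the final level. For every $\beta$, all visited levels have $h\ge h_{\beta\vee\sigma}/2$. Consequently
$$m_iu_i^2\le n\big(L/(nh)\big)^{2/(2+q)}\le CLn\,\Xi^2.\tag{9}$$

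*Step 2: a block without an alarm certifies its threshold.* Consider a completed block without an alarm at any sharp level, and let $m=m_i$. We show that
$$mD_i^2\le CLn\,\Xi^2.\tag{10}$$
If $mh<L$, then $u_i=1$ and (9) suffices. Assume $mh\ge L$.

Lemma 5 for the randomized audit gives $D_i\le C(u_i+a(m,w))$. By the choice of $w$,
$$m\,a(m,w)^2\le Ln(nw)^{-4/(4+q)}\le Ln\max\big\{(nR)^{-2/(4+q)},\varepsilon_\gamma^2\big\}.$$

Each sharp audit gives $D_i\le C\big(u_i+a(m,h')+(h')^\beta\big)$. The last two terms are equal at
$$h^\circ=(L/m)^{2/(\beta(4+q)+2)}\ge L/m.$$
If $h^\circ\ge h$, take $h'=h$ and use $a(m,h)\le u_i$. Otherwise take the audited $h'$ in $[h^\circ,2h^\circ)$. In both cases $D_i\le C(u_i+(h^\circ)^\beta)$, and
$$m(h^\circ)^{2\beta}\le Ln\cdot n^{-4\beta/(\beta(4+q)+2)}.$$
The better of the two certificates, combined with (9), gives (10).

*Step 3: every started block satisfies (10), with a larger constant.* For $i=0$ this holds because $m_0D_0^2\le1\le n\Xi^2$. At the final level it follows from (8) and (9). At a sharp level with $i\ge1$, block $i-1$ raised no alarm, so $D_i\le D_{i-1}+C_0u_{i-1}$. Now use (9) and (10) for block $i-1$, and $m_i\le3m_{i-1}$.

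*Step 4: regret and error.* Consider a round at threshold $b$ with randomization width $x\ge0$. A wrong assignment requires $|S_t-b^*(Z_t)|\le|b-b^*|(Z_t)+x$. By (A1) and (A2), the conditional expected regret is at most $C(\|b-b^*\|^2+x^2)$. Summing over the pilot and the $O(L^2)$ blocks bounds the regret by
$$C\big(R+nw^2+L^3n\,\Xi^2+nh_\sigma^2\,\mathbb I_{\beta<\sigma}\big),$$
and $nw^2\le R$.

At least $n/2$ rounds follow the pilot, so some started block has $m_i\ge cn/L^2$. By Step 3, $\|\hat b-b^*\|^2\le CL^3\Xi^2$. Q.E.D.

## C. Technical Details for Section 4

### C.1. Proof to Theorem 4

Since $h_1=\varepsilon_1=n^{-1/(3+q)}$,
$$\Psi_\beta(R,1)\asymp R+R_\beta^*+n\delta_\beta(R)^2 .$$
For $\beta\ge1$, the last term is at most $R^*_\beta$ because $\delta_\beta\le\varepsilon_\beta$. For $\beta<1$, comparing each term of $\delta_\beta(R)$ with $\varepsilon_1$ gives
$$n\delta_\beta(R)^2\le R^*_\beta\iff\beta\ge\frac2{2+q}\ \text{ or }\ R\ge n^{1/(3+q)}.\tag{11}$$

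(a) Lemma 1 and nesting give the lower bound. For the upper bound, use `ATD`$(R_\beta^*,1)$. When $\beta<1$, (11) applies because $R_\beta^*=n^{(1+q)/(3+q)}$.

(b) We have $\delta_0(R)=(nR)^{-1/(4+q)}$, which decreases in $R$. The claims follow from Lemma 2, part (a) and Theorem 2.

(c) The inequality $R^*_{\beta_1}\ge n^{1/(3+q)}$ is equivalent to $\kappa_{\beta_1}\ge2/(2+q)$. If the stated condition holds, (11) shows that `ATD`$(R^*_{\beta_1},1)$ is rate-optimal throughout $[\beta_0,\beta_1]$.

If it fails, then $\beta_0<1$. Rate-optimality at $\beta_1$ forces $R_\pi=\widetilde{\mathcal O}(R^*_{\beta_1})$. Both terms of $\delta_{\beta_0}(R_\pi)$ then exceed $\varepsilon_1$ by a positive power of $n$, and Lemma 2 excludes rate-optimality at $\beta_0$.

(d) Take $\beta_0=0$ and $\beta_1=\gamma$, so that $\kappa_\gamma=d/\gamma$. The condition in (c) becomes $2\gamma^2-2d\gamma-d(d-1)\le0$. Solving for $\gamma$ gives the claim. Q.E.D.

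## D. Technical Details for Section 5

### D.1. Proof to Theorem 5

The proof of Lemma 4 uses only conditional means and a martingale inequality, so it holds for adaptive baselines. Lemma 5 uses fixed baselines only to ensure that $\mu_1$ and $\mu_2$ are determined in advance. For randomized rounds this remains true, because (4) does not involve $f_t$.

Only the sharp audits in Appendix B.3 need a new argument. At a valid level, Lemma 4 and (8) bound the step statistic at $h'\le h$ by $C(u_i+u(m,h'))\le Cu(m,h')$. Step 1 therefore still holds.

Without an alarm, Lemma 4 gives $D_i\le C\big(u(m,h')+(h')^\beta\big)$ for each audited $h'$. Repeat Step 2 with $h^\circ=(L/m)^{1/(\beta(2+q)+1)}$, for which $m(h^\circ)^{2\beta}\le Ln\varepsilon_\beta^2$. Steps 3 and 4 are unchanged, and the stated upper bounds follow.

All lower bounds persist, since fixed baselines are a special case. The upper bounds in Theorem 4(a), (b) and (d) use only $\delta_\beta(R)\le\varepsilon_\beta$ and $\delta_\beta(R)\le(nR)^{-1/(4+q)}$. The new rate satisfies both inequalities. Q.E.D.

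## E. Useful Technical Tools

### E.1. Bernstein's Inequality in Hilbert Space

The following form follows from Pinelis (1994, Section 3).

**Theorem E.1.** *Let $\xi_1,\dots,\xi_m$ be martingale differences in a separable Hilbert space. Suppose that, for constants $V,H$ and all integers $j\ge2$, $\mathbb E[\|\xi_t\|^j\mid\mathcal F_{t-1}]\le\frac12j!\,VH^{j-2}$ almost surely. Then for every $y>0$,*
$$\mathbb P\Big(\Big\|\sum_{t=1}^m\xi_t\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(mV+Hy)}\Big).$$
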